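# Rule Selection with Large Data and Long Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The rule selection problem asks for a subset of $m$ Horn rules whose output on a database is close to a ground truth $J$. Kolaitis, Popa, and Qian studied two versions for rules of bounded length and arity: one forbids false negatives, and the other counts both kinds of error. For such rules, we approximate both versions in deterministic polynomial time within a factor of
$$O\big(\min\{\sqrt m,\ (m\log|J|)^{1/3}\log^{4/3}m\}\big).$$
This factor stays bounded as the data grow. It improves the best published bounds by a power of $m$ when $\log|J|=m^\delta$ with $0<\delta<1$, and by a polylogarithmic factor when the data have size polynomial in $m$. The same algorithm approximates the error–size Pareto front, losing $O(\log|J|)$ in size.

We then drop the bounds on length and arity. The guarantees extend to rules of bounded hypertree width, using randomization when false negatives are forbidden. For unrestricted rules, deciding whether a given error can be achieved is $\Theta_2^p$-complete when both kinds of error count, and $\mathrm{NP}^{\mathrm{PP}}$-complete when false negatives are forbidden.

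---

Horn rules are a common way to state how one dataset should be derived from another. Suppose that a tool proposes several hundred rules for deciding when two bibliographic records name the same person, and that a set $J$ of verified matches is available. One would like to keep a few rules that recover these matches and produce few others.

Kolaitis, Popa, and Qian (2019) formalized this task as two optimization problems, Min Rule-Select$_{\rm FP}$ and Min Rule-Select$_{\rm FP+FN}$. They assumed that each rule has at most $a$ premise atoms and a conclusion of arity at most $r$, for constants $a$ and $r$. With $m$ candidate rules, they obtained the respective approximation factors
$$2\sqrt{m\log|J|}\qquad\text{and}\qquad 2\sqrt{(m+|J|)\log|J|}.$$
They also showed that the associated decision problems are complete for NP, coNP, or DP.

These results have two limitations. The factors deteriorate as more ground truth is collected, even if the candidate rules stay the same. Moreover, none of the upper bounds applies to long rules. We address both.

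**Summary of Results.** Let $L=\lceil\log(|J|+2)\rceil$ and $\ell=1+\lceil\log m\rceil$, with logarithms to base 2, and put
$$\alpha=\min\{\sqrt m,\ (mL\ell^4)^{1/3}\}.$$
Our main result, Theorem 3, gives deterministic $O(\alpha)$-approximations for both problems when $a$ and $r$ are fixed. Theorem 4 extends this to rules of bounded hypertree width and arbitrary length and arity. Such rules may produce exponentially many facts, and the FP algorithm is then randomized. Under the same conditions, Theorem 5 approximates the whole Pareto front, a task that Kolaitis, Popa, and Qian proposed for future work.

We also determine the complexity of their decision problems without bounds on $a$ and $r$. The two versions, which have the same complexity for bounded rules, now behave differently. Table 1 gives the classification.

## Related Work

For bounded rules, the two problems are equivalent to Red-Blue Set Cover (Carr et al. 2000; Peleg 2007) and Positive-Negative Partial Set Cover (Miettinen 2008). Theorem 3 therefore applies to those problems too.

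The closest earlier result is due to Chlamtáč, Makarychev, and Vakilian (2023). They achieve the factor $O(m^{1/3}\log^{4/3}n\,\log|J|)$, where $n$ is the number of possible false positives. We replace $\log n$ by $\log m$, replace $\log|J|$ by its cube root, and cap the factor at $O(\sqrt m)$. For example, when $\log|J|=\sqrt m$, their bound is at least $m^{5/6}$ and Peleg's is of order $m^{3/4}$.

An $O(\sqrt m)$ factor was known for ordinary Set Cover (Nelson 2007; see also Bonnet, Lampis, and Paschos 2015). We use Nelson's observation that a large universe pays for a limited exhaustive search. In our setting the search must cope with rules that share their costs, and we use a variant of the filter of Bloom (1970) for this purpose.

Paying in advance for frequent false positives comes from Carr et al. and Peleg. Our cube-root algorithm adapts the preprocessing and degree classes of Chlamtáč, Makarychev, and Vakilian, along with their idea of concentrating on rules that share errors with the optimum.

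## Basic Concepts and Algorithmic Problems

**Rules.** A rule has the form $\psi\to P(\mathbf y)$. Here $\psi$ is a nonempty conjunction of relational atoms over a premise schema, $P$ belongs to a disjoint conclusion schema, and the variables $\mathbf y$ occur in $\psi$. The *size* $\|\rho\|$ of a rule $\rho$ is its number of premise atoms, and its *arity* is that of $P$. Its *width* is the hypertree width of $\psi$. The width never exceeds the size, and acyclic rules of any size have width 1. We write $\mathrm{Eval}(\rho,I)$ for the set of facts that $\rho$ derives from a database $I$.

**Proposition 1.** *Fix $w$, and consider rules of width at most $w$.*

1. *(Gottlob, Leone, and Scarcello 2002.) One can decide in polynomial time whether a partial assignment extends to one satisfying the premise. Hence one can test membership in $\mathrm{Eval}(\rho,I)$ and list its facts with polynomial delay.*
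2. *(Arenas et al. 2021.) In randomized time polynomial in the input, $1/\epsilon$, and $1/\delta$, one can estimate $|\mathrm{Eval}(\rho,I)|$ within a factor $1\pm\epsilon$ with probability $1-\delta$. One can also sample from this set within total variation distance $\delta$ of uniform.*

**Errors.** An instance consists of a set $\mathcal C$ of $m$ rules and a pair $(I,J)$ of databases. Put
$$B_\rho=\mathrm{Eval}(\rho,I)\cap J,\qquad R_\rho=\mathrm{Eval}(\rho,I)\setminus J.$$
For $F\subseteq\mathcal C$, let $B(F)$ and $R(F)$ be the corresponding unions, and let $\|F\|$ be the total size of its rules. Write $\mathrm{fp}(F)=|R(F)|$ and $\mathrm{fn}(F)=|J\setminus B(F)|$. The *error* of $F$ is $\mathrm{fp}(F)+\mathrm{fn}(F)$.

In version FP+FN every set of rules is feasible. In version FP a set is feasible if $\mathrm{fn}(F)=0$, and $\mathcal C$ is assumed feasible. Min Rule-Select asks for a feasible set of least error.

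An instance is *explicit* if the sets $B_\rho$ and $R_\rho$ are listed. If both width and arity are bounded, and in particular if $a$ and $r$ are fixed, an instance can be made explicit in polynomial time.

**Decision problems.** Let $Q(e,s)$ assert that some feasible set has error at most $e$ and size at most $s$, with integers written in binary. Rule-Select asks whether $Q(e,\infty)$ holds. Exact Rule-Select asks whether $Q(e,\infty)\wedge\neg Q(e-1,\infty)$ holds.

The class $\Theta_2^p$ consists of the problems solvable in polynomial time with logarithmically many NP queries. We write $\mathrm D^{\mathrm{PP}}$ for the class of differences of two $\mathrm{NP}^{\mathrm{PP}}$ languages.

| Width | Arity | Version FP | Version FP+FN |
|---|---|---|---|
| bounded | bounded | NP / DP / coNP | NP / DP / coNP |
| bounded | arbitrary | $\mathrm{NP}^{\mathrm{PP}}$ / $\mathrm D^{\mathrm{PP}}$ / $\mathrm{coNP}^{\mathrm{PP}}$ | NP / DP / coNP |
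| arbitrary | bounded | $\Theta_2^p$ throughout | $\Theta_2^p$ throughout |
| arbitrary | arbitrary | $\mathrm{NP}^{\mathrm{PP}}$ / $\mathrm D^{\mathrm{PP}}$ / $\mathrm{coNP}^{\mathrm{PP}}$ | $\Theta_2^p$ throughout |

*Table 1: Completeness results. The first entry concerns Rule-Select. The second concerns Exact Rule-Select, Pareto Front Membership, and Bi-level Opt Value. The third concerns Pareto Opt Solution and Bi-level Opt Solution.*

## The Complexity of Error Minimization

Call a rule *large* if it derives more than $2|J|$ facts. In version FP+FN, a set containing a large rule has greater error and greater size than the empty set. Large rules may therefore be discarded in that version.

**Lemma 1.** *The predicate $Q$ is in $\mathrm{NP}^{\mathrm{PP}}$. If the arity is bounded or the version is FP+FN, then $Q$ is in $\Theta_2^p$. If, in addition, the width is bounded, then $Q$ is in NP.*

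*Proof.* Membership in $B(F)$ and in $R(F)$ is in NP. The number of witnesses of a polynomially bounded NP relation can be computed in polynomial time with a PP oracle (Toda and Watanabe 1992). Guessing $F$ proves the first claim.

In version FP+FN, let $N=2|J|$. In version FP with bounded arity, let $N$ be a polynomial bound on the number of facts that a rule can derive. In both cases, only rules deriving at most $N$ facts matter. If the width is bounded, Proposition 1 finds these rules and lists their outputs, which proves the third claim.

For the second claim we use a census argument, as in Hemachandra (1989). Let
$$c=\sum_{\rho\in\mathcal C}\min\{|\mathrm{Eval}(\rho,I)|,\,N+1\}.$$
The assertion $c\ge t$ has a short certificate: for each rule, a list of at most $N+1$ distinct facts with their derivations, containing $t$ entries in total. Binary search finds $c$ with logarithmically many NP queries. Any certificate for $t=c$ identifies the rules that matter and lists their outputs completely. Given $c$, therefore, $Q$ is one further NP query. ∎

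Kolaitis, Popa, and Qian proved NP-hardness and DP-hardness for long rules over a schema with one unary and four binary relations. The next theorem gives the exact complexity for that schema.

**Theorem 1.** *For rules of bounded arity and arbitrary length, Rule-Select and Exact Rule-Select are $\Theta_2^p$-complete in both versions. Hardness holds with unary conclusions and a premise schema of one unary and four binary relations. In version FP+FN, completeness also holds for arbitrary arity.*

*Proof.* Membership follows from Lemma 1. For hardness, take graphs $G_1,\dots,G_{2n}$. Let $\chi_i\in\{0,1\}$ indicate that $G_i$ is 3-colorable, and suppose that $\chi_1\ge\dots\ge\chi_{2n}$. Put
$$\delta=\sum_{i\text{ odd}}\chi_i-\sum_{i\text{ even}}\chi_i\in\{0,1\}.$$
Deciding whether $\delta=1$ is $\Theta_2^p$-hard (Wagner 1987; 1990).

We first describe the rules available to us. Suppose that we are given pairs $(U_j,H_j)$, each consisting of a set of elements and a graph, and that every element is declared *free* or *guarded*. Let $\mathit{First}=\{1\}$, let $\mathit{Next}$ be the successor relation on the indices, and let $\mathit{In}(j,u)$ mean $u\in U_j$. Let $E$ consist of a symmetric triangle and a separate loop. Let $\mathit{Col}$ relate free elements to the loop vertex and guarded elements to the triangle vertices. The rule
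$$\mathit{First}(w_1)\wedge\bigwedge_{t<j}\mathit{Next}(w_t,w_{t+1})\wedge\mathit{In}(w_j,u)\wedge\bigwedge_{v\in V(H_j)}\mathit{Col}(u,v)\wedge\bigwedge_{vv'\in E(H_j)}E(v,v')\ \to\ P(u)$$
always derives the free elements of $U_j$. It derives the guarded ones exactly when $H_j$ is 3-colorable. Atoms $\mathit{First}(w')$ on fresh variables increase its size without changing its output.

For each $i\le 2n$, create elements $a_i,a_i',b_i$. Let $J$ consist of all facts $P(a_i)$ and $P(a_i')$. Define a block of rules for each $i$.

- If $i$ is even, only $b_i$ is guarded. There is one rule, for $(\{a_i,a_i',b_i\},G_i)$. It causes $\chi_i$ errors.
- If $i$ is odd, all three elements are guarded. There is one rule for $\{a_i,a_i',b_i\}$ with the empty graph, and one for $(\{a_i,a_i'\},G_i)$. The least error of the block is $1-\chi_i$, and it is attained with one rule.

Selecting no rule from a block causes two false negatives, which is never optimal for that block. Pad all these rules to a common size $s_0$. Finally, add a rule $\rho_0$ of size $2ns_0$ that derives $J$ and $n$ new false positives.

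Sets containing $\rho_0$ have error at least $n$. Among the other sets, the least error is $n-\delta$, and attaining it requires a rule from every block. In both versions, then, the optimum is $n-\delta$, and the least size of an optimal set is $2ns_0$. Both decision problems, with $e=n-1$, ask whether $\delta=1$. ∎

**Theorem 2.** *For unrestricted rules, Rule-Select$_{\rm FP}$ is $\mathrm{NP}^{\mathrm{PP}}$-complete and Exact Rule-Select$_{\rm FP}$ is $\mathrm D^{\mathrm{PP}}$-complete. Hardness holds for acyclic rules over one fixed premise database.*

*Proof.* Membership follows from Lemma 1. Call $f(\mathbf x)$ a *count* if it is the number of strings $\mathbf y$ for which a given circuit accepts $(\mathbf x,\mathbf y)$. Sums and products of counts are counts, with circuits of polynomial size. So are nonnegative integers computed in binary from $\mathbf x$.

The following problem is $\mathrm{NP}^{\mathrm{PP}}$-complete (Littman, Goldsmith, and Mundhenk 1998): given a count $c$ with $\mathbf y\in\{0,1\}^t$, is $c(\mathbf x)>2^{t-1}$ for some $\mathbf x$? As in Torán (1991), we guess the exact value. Add to $\mathbf x$ an integer $z\in(2^{t-1},2^t]$, and form the count
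$$\big(c(\mathbf x)+(2^t-z)\big)\big((2^t-c(\mathbf x))+z\big)=4^t-(c(\mathbf x)-z)^2.$$
Put $T=4^t$, and add one more bit to $\mathbf x$ that selects the constant $T-1$ instead. The resulting count $f$ has maximum $T$ on yes-instances and $T-1$ on no-instances. We also know an argument $\mathbf x^0$ with $f(\mathbf x^0)=T-1$.

For two instances, the count $2f_1(\mathbf x_1)+f_2(\mathbf x_2)$ has maximum $2T_1+T_2-1$ exactly when the first is a yes-instance and the second is a no-instance. It thus suffices to turn any count $f$ into a rule selection instance with optimum $2^n-\max f$, for a known $n$.

Introduce a variable for each gate of the circuit. This gives a CNF formula without tautological clauses in variables $z_1,\dots,z_n$, which include $\mathbf x$, such that each $\mathbf x$ has exactly $f(\mathbf x)$ satisfying extensions. Create a *group* for each clause and for each variable of $\mathbf x$. Give the groups distinct tags in $\{2,3\}^n$, first adding variables forced by unit clauses if there are too few tags.

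For nonempty $D\subseteq\{0,1\}$ and $b\in\{2,3\}$, the premise database contains the relation
$$A_{D,b}=\{(0,d):d\in D\}\cup\{(1,b)\}.$$
The acyclic rule
$$\bigwedge_{i\le n}A_{D_i,b_i}(u,z_i)\to P(z_1,\dots,z_n)$$
derives the cube $D_1\times\dots\times D_n$ and the tuple $(b_1,\dots,b_n)$.

A clause group has one such rule, deriving its tag and the assignments that falsify the clause. The group of a variable $z_i$ of $\mathbf x$ has two rules, deriving its tag and the cubes $z_i=0$ and $z_i=1$, respectively. Let $J$ be the set of tags.

The inclusion-minimal feasible sets contain one rule from each group, and they all have the same size. Such a set corresponds to the assignment $\mathbf x$ that avoids the chosen variable cubes. Its false positives are all points of $\{0,1\}^n$ except the satisfying extensions of $\mathbf x$. Its error is therefore $2^n-f(\mathbf x)$. ∎

## The Approximation of Error Minimization

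We bound false positives, false negatives, and size separately. This treats both versions at once, and it will also give the result on Pareto fronts.

**Theorem 3.** *Given an explicit instance, one can compute in deterministic polynomial time a list of subsets of $\mathcal C$ with the following property. For every $S\subseteq\mathcal C$, some listed $F$ satisfies*
$$\mathrm{fp}(F)\le O(\alpha)\,\mathrm{fp}(S),\qquad \mathrm{fn}(F)\le2\,\mathrm{fn}(S),\qquad \|F\|\le12L\,\|S\|.$$
*Consequently, for fixed $a$ and $r$, both versions of Min Rule-Select are approximable within a factor of $O(\alpha)$.*

The list contains the empty set, so fix $S\ne\emptyset$. We try all values of
$$p=\mathrm{fp}(S),\qquad q=\mathrm{fn}(S),\qquad s=\|S\|,$$
and discard every rule with $|R_\rho|>p$. If $p=0$, no remaining rule has false positives, and we continue with $p=1$. From now on we use only that $p\ge1$ and $\mathrm{fp}(S)\le p$.

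The algorithms make further guesses, always among polynomially many possibilities. We try all of them and abandon any run that gets stuck. It suffices to analyze one correct run.

Each run pays in advance for a set $P$ of false positives. For a parameter $\lambda>0$, define the subadditive function
$$\mathrm{cost}(F)=\frac{|R(F)\setminus P|}{\lambda p}+\frac{\|F\|}{s}.$$
Given $J'\subseteq J$ with $|J'|>2q$, write $\gamma(F)=|B(F)\cap J'|/|J'|$. Note that $\gamma(S)\ge1/2$. Call $F$ *efficient for $J'$* if $\gamma(F)>0$ and $\mathrm{cost}(F)\le12\gamma(F)$.

**Lemma 2.** *Suppose that an efficient set can be found in polynomial time for every such $J'$. Then one can find in polynomial time a set $F$ with*
$$\mathrm{fp}(F)\le|P|+12L\lambda p,\qquad\mathrm{fn}(F)\le2q,\qquad\|F\|\le12Ls.$$

*Proof.* Let $J'$ be the part of $J$ not yet derived, and add efficient sets until $|J'|\le2q$. A step that derives $t$ new facts costs at most $12t/|J'|$. The total cost is at most $12\sum_{i\le|J|}1/i\le12L$. ∎

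The first algorithm guesses an $L$-bit fingerprint of $R(S)$ and discards the rules that contradict it.

**Lemma 3.** *In polynomial time, one can list subsets of $\mathcal C$ such that some listed $\mathcal C'$ contains $S$ and satisfies*
$$\sum_{\rho\in\mathcal C'}|R_\rho\setminus R(S)|\le16mp/L.$$

*Proof.* Let $N$ be the power of two in $[4p,8p)$. Take a field $\mathbb F$ whose order is the least power of two that is at least $\max\{N,L,|R(\mathcal C)|\}$. Regard $R(\mathcal C)$ and $\{1,\dots,L\}$ as subsets of $\mathbb F$, and fix $W\subseteq\mathbb F$ with $|W|=|\mathbb F|/N$. For $\mathbf a\in\mathbb F^4$ and $i\le L$, put
$$K_i=\{y\in R(\mathcal C):(a_1+a_2i)y+a_3+a_4i\in W\}.$$
For every $\mathbf a$ and every $H\subseteq\{1,\dots,L\}$, list the set of rules $\rho$ such that $R_\rho$ avoids $\bigcup_{i\in H}K_i$. There are $|\mathbb F|^42^L$ choices, which is polynomial because $2^L\le2(|J|+2)$.

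Choose $\mathbf a$ uniformly at random. The sets $K_i$ are pairwise independent. Each of them contains each fact with probability $1/N$, pairwise independently over the facts. Let $H=\{i:K_i\cap R(S)=\emptyset\}$. The corresponding set $\mathcal C'$ contains $S$.

Fix a rule $\rho$, put $D=R_\rho\setminus R(S)$, and suppose that $b=|D|\ge1$. Since $|D\cup R(S)|\le2p$,
$$\Pr[K_i\text{ meets }D\text{ and avoids }R(S)]\ \ge\ \sum_{y\in D}\Pr\big[K_i\cap(D\cup R(S))=\{y\}\big]\ \ge\ \frac bN\Big(1-\frac{2p}N\Big)\ \ge\ \frac b{16p}.$$
The rule belongs to $\mathcal C'$ only if none of these $L$ pairwise independent events occurs. By Chebyshev's inequality, this has probability at most $16p/(Lb)$. Each rule therefore contributes at most $16p/L$ to the expectation of the sum, and some $\mathbf a$ attains the stated bound. ∎

**Lemma 4.** *The conclusion of Theorem 3 holds with $\sqrt m$ in place of $\alpha$.*

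*Proof.* Guess $\mathcal C'$ as in Lemma 3, and set $\lambda=\lceil\sqrt m\rceil/L$. Let $P$ consist of the false positives derived by more than $\lambda$ rules of $\mathcal C'$. At most $p$ of them lie in $R(S)$, so
$$|P|\le p+\frac{16mp}{L\lambda}\le p+16\sqrt m\,p.$$
Each fact of $R(S)\setminus P$ is derived by at most $\lambda$ rules of $S$. Hence $\sum_{\rho\in S}\mathrm{cost}(\{\rho\})\le2$. For every $J'$ with $|J'|>2q$, we also have $\sum_{\rho\in S}\gamma(\{\rho\})\ge1/2$. Some single rule is therefore efficient, and Lemma 2 applies. ∎

The second algorithm uses its guesses in each greedy step to select many rules together.

**Lemma 5.** *The conclusion of Theorem 3 holds with $(mL\ell^4)^{1/3}$ in place of $\alpha$.*

*Proof.* Set
$$A=\lceil(mL\ell^4)^{1/3}\rceil,\qquad\lambda=\frac AL,\qquad h=\Big\lceil\frac L\ell\Big\rceil,\qquad\mu=\frac{\lambda^2h}{2^{16}\ell^2p}.$$
There are at most $(m+1)^h\le2^{L+\ell}$ sequences of at most $h$ rules, so we can enumerate them.

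*Step 1: the prepaid set.* Write $d_\rho=|R_\rho\setminus P|$. Start with $P=\emptyset$. While some $\rho\in S$ has $d_\rho>p/h$, add $R_\rho$ to $P$. This happens fewer than $h$ times, so the algorithm can guess the rules involved. Then discard all rules with $d_\rho>p/h$. No rule of $S$ is discarded.

Next, apply the following operations for as long as possible, giving priority to the first.

1. If $0<d_\rho\le p/m$ for some $\rho$, add $R_\rho$ to $P$.
2. If $y\notin P$ satisfies $\sum_{\rho:\,y\in R_\rho}1/d_\rho>\mu$, add $y$ to $P$.

The first operation adds at most $p$ facts in total. To bound the second, consider the potential
$$\sum_\rho\ \sum_{p/m<i\le d_\rho}\frac1i.$$
The interval $(p/m,p]$ meets at most $\ell$ dyadic intervals, so the potential starts at no more than $m\ell$. It never increases, and the second operation lowers it by more than $\mu$. Therefore
$$|P|\le2p+\frac{m\ell}\mu\le2p+\frac{2^{16}mL\ell^4}{A^2}\,p=O(A)\,p.$$
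From now on $P$ is fixed, and we write $R'_\rho=R_\rho\setminus P$. Since $L\lambda=A$, Lemma 2 reduces our task to finding an efficient set for a given $J'$ with $|J'|>2q$.

*Step 2: a class of comparable rules.* Assign each fact of $B(S)\cap J'$ to one rule of $S$ that derives it. Let $w_\rho$ be the fraction of $J'$ assigned to $\rho$, and call it the weight of $\rho$. The weights sum to at least $1/2$.

The rules of $S$ with $\|\rho\|/s>4w_\rho$ have total weight at most $1/4$, and we ignore them. If one of the remaining rules has $d_\rho=0$, it is efficient on its own. Otherwise there is a power of two $d\le p/h$ such that the class
$$X=\{\rho:d\le d_\rho<2d\}$$
contains a set $S'$ of remaining rules of total weight at least $1/(4\ell)$. The algorithm tries every $d$. Because the second operation no longer applies, every fact outside $P$ is derived by at most $2d\mu$ rules of $X$.

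*Step 3: concentrating on $S'$.* For $\sigma,\rho\in X$, put
$$k(\sigma,\rho)=|R'_\sigma\cap R'_\rho|/d_\sigma\in[0,1].$$
Then $\sum_{\rho\in X}k(\sigma,\rho)\le2d\mu$. The algorithm tries every tuple $(\sigma_1,\dots,\sigma_h)\in X^h$ and sets
$$u_\rho=1-\prod_{i\le h}\big(1-k(\sigma_i,\rho)\big).$$
Put $\beta=hd/(128\,\ell p)$. For every tuple,
$$\sum_{\rho\in X}u_\rho d_\rho\le4hd^2\mu=\lambda^2\beta^2p.\tag{1}$$
We claim that some tuple also satisfies
$$V:=\sum_{\rho\in S'}u_\rho w_\rho\ge\beta.\tag{2}$$

Let $\pi$ be the probability distribution on $S'$ proportional to $w$. Let $\nu$ be the distribution of a uniform element of $R'_\sigma$, where $\sigma$ is drawn from $\pi$. Its support has at most $p$ facts, and $\mathbb E_{\sigma\sim\pi}\,k(\sigma,\rho)=\nu(R'_\rho)$.

Call $y$ *rare* if $\nu(y)<1/(4p)$. Rare facts have total $\nu$-measure at most $1/4$. By Markov's inequality, with probability at least $1/2$ over $\rho\sim\pi$, at most half of $R'_\rho$ is rare. For such a rule, $\nu(R'_\rho)\ge d/(8p)$. If the $\sigma_i$ are drawn independently from $\pi$, such a rule has
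$$\mathbb E\,u_\rho\ge1-e^{-hd/(8p)}\ge\frac{hd}{16p},$$
where we used $hd\le p$. These rules have total weight at least $1/(8\ell)$. Thus $\mathbb E\,V\ge\beta$, which proves the claim.

*Step 4: an efficient set.* Fix a tuple satisfying (2). Let
$$P'=\Big\{y\notin P:\sum_{\rho\in X:\,y\in R_\rho}u_\rho>\lambda\beta\Big\},\qquad c_\rho=\frac{|R'_\rho\setminus P'|}{\lambda p}+\frac{\|\rho\|}s.$$
By (1), $|P'|\le\lambda\beta p$. The rules of $S'$ derive at most $p$ false positives, so
$$\sum_{\rho\in S'}u_\rho|R'_\rho\setminus P'|\le\lambda\beta p.$$
They also satisfy $\|\rho\|/s\le4w_\rho$. Hence
$$\sum_{\rho\in S'}u_\rho c_\rho\le\beta+4V\le5V.$$

Start with $F=\emptyset$. While adding some $\rho\in X$ would increase $\gamma(F)$ by at least $c_\rho/10$, add it. At the end, for each $\rho\in S'$, the facts assigned to $\rho$ that $F$ does not derive form at most a $c_\rho/10$ fraction of $J'$. The assigned sets are disjoint and $u_\rho\le1$, so
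$$V\le\gamma(F)+\frac1{10}\sum_{\rho\in S'}u_\rho c_\rho\le\gamma(F)+\frac V2.$$
Thus $\gamma(F)\ge\beta/2>0$, and
$$\mathrm{cost}(F)\le\frac{|P'|}{\lambda p}+\sum_{\rho\in F}c_\rho\le\beta+10\gamma(F)\le12\gamma(F).$$
So $F$ is efficient. The algorithm can test efficiency without knowing $S$. ∎

*Proof of Theorem 3.* Combine the lists from Lemmas 4 and 5. To approximate either version, return a feasible member of least error. ∎

We next consider rules whose outputs are too large to list. The proof combines the union estimator of Karp, Luby, and Madras (1989) with sparsification by importance sampling, as in Rafiey and Yoshida (2022).

**Theorem 4.** *Fix $w$. For rules of width at most $w$ and arbitrary length and arity, both versions of Min Rule-Select are approximable within $O(\alpha)$ in polynomial time. The FP+FN algorithm is deterministic. The FP algorithm is randomized and succeeds with probability at least $2/3$.*

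*Proof.* In version FP+FN, discard the large rules, list the outputs of the others, and apply Theorem 3.

In version FP, Proposition 1 gives every $B_\rho$. It also gives $R_\rho$ whenever $\rho$ is not large. If $\rho$ is large, then $R_\rho$ is at least half of its output, so we can estimate $|R_\rho|$ by subtraction and sample from $R_\rho$ by rejection. For each nonempty $R_\rho$, obtain an estimate $n_\rho$ and draw $T=Cm$ independent samples, where $C$ is a large constant. Except for a failure probability of $1/10$, we may assume that $|R_\rho|/2\le n_\rho\le2|R_\rho|$ and that the samples are exactly uniform.

Treat each sample as a separate element. Give a sample of the fact $y$ the weight
$$\Big(T\sum_{\rho:\,y\in R_\rho}\frac1{n_\rho}\Big)^{-1}.$$
Let $\omega(F)$ be the total weight of the samples whose facts lie in $R(F)$. The expected total weight placed on each false positive lies in $[1/2,2]$. A sample counted in $\omega(F)$ has weight at most $2\,\mathrm{fp}(F)/T$. A Chernoff bound and a union bound over the $2^m$ sets show that, with probability at least $9/10$,
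$$\mathrm{fp}(F)/4\le\omega(F)\le4\,\mathrm{fp}(F)\qquad\text{for all }F\subseteq\mathcal C.$$

For each power of two $p$ with $1\le p\le2\omega(\mathcal C)+1$, form an explicit instance as follows. Discard the rules with $\omega(\{\rho\})>p$, and put $\eta=p/(mT)$. Replace each sample of weight $v$ that belongs to a remaining rule by $\lceil v/\eta\rceil$ false positives. These instances have polynomial size, and there are polynomially many of them. If $F$ has $N(F)$ false positives in such an instance, then
$$\omega(F)\le\eta N(F)\le\omega(F)+p.$$
Form one more instance from the rules with $R_\rho=\emptyset$. Apply Theorem 3, which uses only the listed sets and the sizes, to all these instances.

A set $S$ without false positives survives in the last instance. For any other $S$, some $p$ satisfies $\omega(S)\le p\le4\omega(S)$, and $S$ survives in that instance. In either case the combined list contains a set $F$ satisfying the three inequalities of Theorem 3 for the original instance. Return a feasible member of least weight. ∎

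Some restriction on the rules is necessary. Take one odd block from the proof of Theorem 1, with many facts of $J$ in place of $P(a_i)$ and $P(a_i')$. If the graph is 3-colorable, the second rule alone is the only solution without errors. Otherwise the optimum is 1, and the second rule alone misses all of $J$. So, unless P = NP, unrestricted rules admit no polynomial-time factor below $|J|$, even when $m=2$.

## Bi-Objective and Bi-Level Minimization

A feasible set is *Pareto optimal* if no feasible set is better in error or in size without being worse in the other. The *Pareto front* consists of the error–size pairs of these sets. A feasible set is *bi-level optimal* if it has least error and, subject to that, least size.

**Theorem 5.** *For rules of bounded width and either version, one can compute in polynomial time a list of feasible sets with the following property. For every point $(e,s)$ of the Pareto front, some listed set has error $O(\alpha)\,e$ and size at most $12Ls$. The algorithm is deterministic, except in version FP with unbounded arity, where it succeeds with probability at least $2/3$.*

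*Proof.* Keep the feasible members of the lists constructed in Theorems 3 and 4. In version FP+FN, no Pareto optimal set contains a large rule. In version FP, the inequality $\mathrm{fn}(F)\le2\,\mathrm{fn}(S)$ preserves feasibility. ∎

The size factor is optimal up to a constant unless P = NP. Indeed, take unary rules $\mathit{Set}_i(x)\to P(x)$ that derive only facts of $J$. Their sets of error zero are exactly the covers of $J$, and Set Cover is NP-hard to approximate within $(1-\epsilon)\ln|J|$ (Dinur and Steurer 2014).

Four decision problems remain. Pareto Front Membership and Bi-level Opt Value ask whether a given pair $(e,s)$ is the error and size of a Pareto optimal or a bi-level optimal set, respectively. Pareto Opt Solution and Bi-level Opt Solution ask whether a given set is optimal in these senses.

**Theorem 6.** *The completeness results in Table 1 hold.*

*Proof.* A pair $(e,s)$ is on the Pareto front exactly when
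$$Q(e,s)\wedge\neg Q(e-1,s)\wedge\neg Q(e,s-1).$$
For the bi-level value, replace the middle conjunct by $\neg Q(e-1,\infty)$.

To test a given set, check its feasibility, compute its error and size, and test the two negative conjuncts. In version FP+FN, a set containing a large rule is rejected at once. By the proof of Lemma 1, the error can be computed in polynomial time in the NP cases, with logarithmically many NP queries in the $\Theta_2^p$ cases, and with a PP oracle in the remaining cases. This gives all the upper bounds.

Hardness for NP, DP, and coNP was proved by Kolaitis, Popa, and Qian using rules of size and arity one. For the other classes, Theorems 1 and 2 cover Rule-Select and Exact Rule-Select, and their constructions also cover the remaining four problems.

In the instance of Theorem 1, the pair $(n-1,2ns_0)$ is on the Pareto front, and is the bi-level value, exactly when $\delta=1$. The set $\{\rho_0\}$ is optimal in either sense exactly when $\delta=0$.

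In the instance of Theorem 2, the Pareto front is a single point, with known size and with error $2^n-\max f$. The two problems about pairs are therefore $\mathrm D^{\mathrm{PP}}$-hard. For the count $f$ built from one instance of the $\mathrm{NP}^{\mathrm{PP}}$-complete problem, the set corresponding to $\mathbf x^0$ is optimal in either sense exactly on no-instances. The two problems about sets are therefore $\mathrm{coNP}^{\mathrm{PP}}$-hard. ∎

## Concluding Remarks

For rules of bounded width, both versions of rule selection admit an $O(\sqrt m)$-approximation however large the data are, with randomization needed in our proof only for version FP at unbounded arity. This matches the factor that Nelson obtained for Set Cover.

We have not proved a matching lower bound for the error factor. When $|J|$ is polynomial in $m$, our bound also retains the exponent $1/3$ of Chlamtáč, Makarychev, and Vakilian. They show that an exponent below $1/4$ would refute the Hypergraph Dense-versus-Random conjecture, and closing that gap is a natural next step. Another is to remove the randomization from Theorem 4.
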